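\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\softO}[1]{\widetilde{\mathcal{O}}(#1)}
\newcommand{\auc}{\mathit{auc}}
\newcommand{\cross}{\textsc{Cross}}
\newcommand{\trace}{\textsc{Trace}}
\newcommand{\visit}{\textsc{Visit}}
\newcommand{\build}{\textsc{Build}}
\SetKwProg{Proc}{procedure}{}{}

\begin{document}
\title{Estimating AUC in every window of a stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Algorithms that track the area under the ROC curve (AUC) over a stream fix the
window length in advance, although the right length depends on a change that
has not yet happened. We ask how accurately AUC can be reported if the window
is chosen at query time, anywhere among the last $k$ points.

Let $U$ be the Mann--Whitney count of the queried window, that is, its AUC
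before normalization. Grouping points by score gives an error of $\epsilon U$.
We give a deterministic algorithm with an error of $\epsilon\sqrt U$, using
$\bigO{(\log^6 k)/\epsilon}$ amortized time per update and $\bigO{\log^2 k}$
time per query. For a balanced window of $m$ points, the error in AUC is at
most $\epsilon/m$. The same bounds hold for counting inversions in a range.

The square root is optimal under the online matrix-vector conjecture. More
precisely, for an error of $U^\beta$ and subpolynomial query time, the best
exponent of $k$ in the update time is $\max(0,1-2\beta)$ with amortization and
$1-\beta$ without it, for every $0\le\beta\le1$.
\end{abstract}

\section{Introduction}

Suppose that a classifier assigns a score to each event in a stream, that the
true labels follow shortly after, and that we watch the AUC of the recent
events in order to notice when the classifier deteriorates. Someone has to
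decide what ``recent'' means.

A faulty software release, for example, shows up quickly in a short window and
is diluted in a long one. A slow drift is visible only in a long window. Once
an alarm has been raised, an analyst will want to know the AUC since the
release, or between two configuration changes, and these windows were not known
when the monitor was set up.

For a single window of length $k$, Tatti~\cite{tatti18} grouped the points into
a geometrically growing \emph{compressed list}, and obtained relative error
$\epsilon/2$ in $\bigO{(\log k)/\epsilon}$ time per update. He later showed
that the exact value can be maintained in $\bigO{\log k}$ time~\cite{tatti22}.
Thus one window needs no approximation. The picture changes when the window is
part of the query. Exact answers are then as hard as online matrix-vector
products, whereas geometric grouping still works. This raises the question that
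we study: \emph{what is the smallest error with which all windows can be served
in polylogarithmic time?}

Write $U$ for the unnormalized AUC of the queried window. We show that the
answer is about $\sqrt U$, in place of the $\epsilon U$ given by grouping. If
each individual update has to be fast, we obtain an error of $\epsilon\Delta$,
where $\Delta$ is the largest change in $U$ caused by removing one point from
the window. Table~\ref{tab:results} lists the bounds. Under the online
matrix-vector (OMv) conjecture, both algorithms are optimal in the following
sense: for every $\beta\in[0,1]$, they achieve error $U^\beta$ with the
smallest possible exponent in the update time, among algorithms with
subpolynomial query time. In particular, polylogarithmic time permits
$\beta=1/2$ with amortization, but no $\beta<1$ without it.

\begin{table}[t]
\caption{Error in $U$ and running times. Here $\widetilde{\mathcal O}$ hides
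powers of $\log k$. The third and fourth rows are explained in
Section~\ref{sec:related}.}
\label{tab:results}
\centering
\begin{tabular}{lllll}
\toprule
Method & windows & error & update & query\\
\midrule
Compressed list~\cite{tatti18} & one & $\epsilon U/2$ & $\bigO{(\log k)/\epsilon}$ & $\bigO{1}$\\
Search tree~\cite{tatti22} & one & $0$ & $\bigO{\log k}$ & $\bigO{1}$\\
Checkpoints & all & $0$ & $\softO{\sqrt k}$ & $\softO{\sqrt k}$\\
Grouping at query time & all & $\epsilon U$ & $\softO{1}$ & $\softO{1/\epsilon}$\\
Proposition~\ref{prop:amortized} & all & $\epsilon\sqrt U$ & $\bigO{(\log^6k)/\epsilon}$ amortized & $\bigO{\log^2k}$\\
Proposition~\ref{prop:worst} & all & $\epsilon\Delta$ & $\bigO{(\log^6k)/\epsilon}$ worst case & $\bigO{\log^2k}$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm rests on three observations.
($i$)~If two sorted blocks of the stream form $c$ of the pairs counted by $U$,
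then geometric grouping estimates $c$ within $E$ in about $c/E$ steps. In other
words, each pair costs $1/E$.
($ii$)~If the stretch of the stream spanned by a counted pair contains $u$
counted pairs, then every window containing this pair tolerates an error of
about $\sqrt u$. So the pair should cost only $1/\sqrt u$.
($iii$)~Among $n$ points, only $\bigO{n\sqrt u}$ counted pairs span a stretch
with at most $u$ counted pairs. Hence the costs add up to nearly linear time,
although the number of pairs may be quadratic.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:aux} develops
the subroutines. The estimators are in Section~\ref{sec:auc} and the lower
bounds are in Section~\ref{sec:lower}. Earlier work is discussed in
Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

At step $t=1,2,\ldots$ we receive a score $s_t$ and a label, positive or
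negative. We are given a horizon $k\ge2$ and a parameter $0<\epsilon\le1$. At
time $t$, a \emph{window} is an interval $I=[i,j]$ of positions with
$t-k<i\le j\le t$. As in~\cite{tatti18}, low scores indicate positive labels.
Define
\[
U(I)=\sum_{\substack{a\in I\\ \text{positive}}}\ \sum_{\substack{b\in I\\ \text{negative}}}
\Big(\mathbf 1[s_a<s_b]+\tfrac12\mathbf 1[s_a=s_b]\Big).
\]
Let $Z(I)$ be the number of terms in this sum. If $Z(I)>0$, then
$\auc(I)=U(I)/Z(I)$. Prefix counts of the labels give $Z(I)$ in constant time,
so our task is to estimate $U(I)$. Let $\Delta(I)$ be the largest decrease in
$U(I)$ caused by deleting one point. Note that $\Delta(I)\le\min(k,U(I))$.
We omit $I$ when it is clear.

We say that $\tilde c$ \emph{estimates $c$ within $E$} if $c-E\le\tilde c\le c$.
Scores are only compared with each other, and comparisons and arithmetic take
constant time. In the algorithms we round $k$ up to a power of two, and write
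$L=1+\log_2k$.

It is convenient to remove labels and ties from the problem. Give each
position $t$ two keys $x_t$ and $y_t$ from an ordered set, and call $(a,b)$ an
\emph{edge} if $a<b$ and $x_a<y_b$. Let $D(I)$ be the number of edges with both
ends in $I$, and let $\deg(I)$ be the largest degree in the graph formed by
these edges. For example, if $x_t=y_t=-s_t$, then $D(I)$ is the number of
inversions in $I$.

\begin{lemma}\label{lem:edges}
Assume that a data structure estimates $D(I)$ within
$\frac\epsilon4\sqrt{D(I)}$, or within $\frac\epsilon4\deg(I)$. Then four copies
of it estimate $U(I)$ within $\epsilon\sqrt{U(I)}$, or within
$\epsilon\Delta(I)$, respectively.
\end{lemma}

\begin{proof}
In the first copy, let $(x_t,y_t)$ be $(s_t,-\infty)$ for a positive point and
$(\infty,s_t)$ for a negative point. In the second copy, let it be
$(\infty,-s_t)$ for a positive point and $(-s_t,-\infty)$ for a negative point.
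A pair contributing $1$ to $U$ is an edge in exactly one of these copies,
depending on which of its points arrived first, and there are no other edges.
The remaining two copies are the same, except that a tie between an $x$-key and
a $y$-key is resolved as $x<y$. The four counts satisfy $D_1+\dots+D_4=2U$.
The claims follow since $\sum_r\sqrt{D_r}\le2\sqrt{2U}$, and since
$\deg(I)\le2\Delta(I)$ in each copy.\qed
\end{proof}

\section{Supporting data structures}\label{sec:aux}

We first describe how the stream is stored. We then give two procedures: one
counts the edges between two blocks, and the other counts the edges from a
block to every suffix of its past.

\subsection{Blocks}

A \emph{block} is an interval $[m2^h+1,(m+1)2^h]$ with $m\ge0$ and $0\le h<L$.
If an interval $A$ lies to the left of a block $B$, we write $c(A,B)$ for the
number of edges between them. For a block $B=[p+1,q]$, let
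$i_B=\max(1,q-k+1)$ and
\[
X_B(i)=c([i,p],B),\qquad i_B\le i\le p+1 .
\]
The function $X_B$ is non-increasing, and $X_B(p+1)=0$.

A block is \emph{complete} once its last point has arrived. It is \emph{ready}
once we have computed
\begin{itemize}
\item a sorted array of its $x$-keys and a sorted array of its $y$-keys,
\item the exact count $D(B)$, and
\item a step function $f_B$ approximating $X_B$, with $f_B(p+1)=0$, stored as
an array of steps sorted by position.
\end{itemize}
Merge sort produces the first two items in $\bigO{|B|L}$ time. The third item is
the subject of Section~\ref{sec:auc}. We discard a block $2k$ steps after it is
complete.

At the end of each step, our algorithms will satisfy the following
\emph{scheduling condition}: all complete blocks of size $1$ are ready, both
halves of a ready block are ready, and at most one complete block of each size
is not ready.

The \emph{cover} of a window $I$ consists of the maximal ready blocks contained
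in $I$. These blocks partition $I$. The parent of such a block, if there is
one, either sticks out of $I$ or is complete but not ready. For each size there
are at most two parents of the first kind, each contributing one block, and at
most one of the second kind. So the cover has at most $4L$ blocks, and a
top-down search finds them in $\bigO{L}$ time. Classifying the edges by their
right ends gives
\begin{equation}\label{eq:cover}
D([i,j])=\sum_{B\text{ in the cover of }[i,j]}\big(D(B)+X_B(i)\big).
\end{equation}
We answer a query by evaluating Eq.~\ref{eq:cover} with $f_B$ in place of
$X_B$. This takes one binary search per block, or $\bigO{L^2}$ time in total.

\subsection{Counting edges between two blocks}

The next lemma is the geometric grouping of~\cite{tatti18}, applied to both
arrays so that the groups can be read off without searching.

\begin{lemma}\label{lem:grid}
Given the sorted arrays of two blocks $A$ and $B$, with $A$ to the left of $B$,
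and given $0<\eta\le1$, we can compute an integer $\tilde c$ with
$\tilde c\le c(A,B)\le(1+\eta)\tilde c$ in $\bigO{L/\eta}$ time.
\end{lemma}

\begin{proof}
Let $F$ be the set of pairs $(r,r')$ such that the $r$th smallest $x$-key of
$A$ is less than the $r'$th largest $y$-key of $B$. This set is closed under
decreasing either coordinate. Hence the union $S$ of the rectangles
$[0,r]\times[0,r']$, over $(r,r')\in F$, has area $c(A,B)$.

Let $\alpha=1+\eta/3$, $r_1=1$ and $r_{m+1}=\lfloor\alpha r_m\rfloor+1$. The
set $R$ of those $r_m$ that are at most $k$ has $\bigO{L/\eta}$ elements, and
every integer $r\in[1,k]$ satisfies $r_m\le r\le\alpha r_m$ for some
$r_m\in R$. Let $S'$ be the union of the rectangles given by
$F\cap(R\times R)$, and let $\tilde c$ be its area. Then
$S'\subseteq S\subseteq\alpha S'$, and $\alpha^2\le1+\eta$. To compute
$\tilde c$, scan $r\in R$ upwards while keeping the largest $r'\in R$ with
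$(r,r')\in F$. Since $r'$ only decreases, this takes $\bigO{|R|}$ time.\qed
\end{proof}

We need an additive version, which we call $\cross(A,B,E)$. Write $c=c(A,B)$.
The procedure first applies Lemma~\ref{lem:grid} with $\eta=1$, obtaining $c_0$.
If $2c_0\le E$, it declares $A$ \emph{light} and returns $0$. Otherwise it
declares $A$ \emph{heavy} and returns the estimate for $\eta=E/(2c_0)$. Since
$c_0\le c\le2c_0$, the result estimates $c$ within $E$ in both cases. A light
block costs $\bigO{L}$ time. A heavy block has $c>E/2$ and costs $\bigO{Lc/E}$
time.

\subsection{Counting edges between a block and its past}

Fix a block $B=[p+1,q]$. All covers used while processing $B$ are taken with
respect to the blocks that were ready at the end of step $p$.

Estimating one value of $X_B$ within $E$ takes about $X_B/E$ steps. The
procedure \trace, given in Algorithm~\ref{alg:trace}, estimates the whole
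function on an interval $[\tau,p]$ at nearly the same cost.

\begin{algorithm}[t]
\caption{$\trace(B,\tau,E)$, estimates $X_B$ on $[\tau,p]$ within $E$.}
\label{alg:trace}
$E'\gets E/(10L)$; $z\gets0$\;
\lForEach{$A$ in the cover of $[\tau,p]$, from right to left}{$z\gets z+\visit(A,z)$}
\Return the function $i\mapsto\max_{i\le i'\le p}g(i')$, rounded down to a multiple of $E/2$\;
\BlankLine
\Proc{$\visit(A,z)$}{
  $\tilde c\gets\cross(A,B,E')$\;
  \eIf{$A$ is light or $|A|=1$}{
    let $g$ be the constant $z+\tilde c$ on $A$\;
  }{
    $z'\gets z+\visit(\text{right half of }A,\ z)$\;
    $\visit(\text{left half of }A,\ z')$\;
  }
  \Return $\tilde c$\;
}
\end{algorithm}

\begin{lemma}\label{lem:trace}
$\trace(B,\tau,E)$ estimates $X_B(i)$ within $E$ for every $i\in[\tau,p]$. It
runs in $\bigO{L^2+L^3X_B(\tau)/E}$ time, and its output has at most
$1+2X_B(\tau)/E$ steps.
\end{lemma}

\begin{proof}
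Let $A$ be the block containing $i$ at which the recursion stops. The part of
$[i,p]$ to the right of $A$ is the disjoint union of fewer than $4L$ blocks of
the cover and fewer than $L$ right halves passed on the way down to $A$. The
argument $z$ given to $A$ is the sum of their estimates, each within $E'$. The
value $\tilde c$ computed at $A$ estimates $c(A\cap[i,p],B)$ within $E'$, because
either $A=\{i\}$, or $\tilde c=0$ and $c(A,B)\le E'$. So $g(i)$ estimates
$X_B(i)$ within $5LE'=E/2$.

Taking the running maximum preserves this, as $X_B$ is non-increasing. Rounding
adds at most $E/2$ to the error. The result is monotone with values in
$[0,X_B(\tau)]$, which bounds the number of steps. Since $g$ is produced from
right to left, both operations can be done on the fly.

A visited block either belongs to the cover or is a half of a heavy block. The
light blocks of the cover cost $\bigO{L^2}$ in total. A heavy block $A$ costs
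$\bigO{Lc(A,B)/E'}$, and as $c(A,B)>E'/2$, this also pays for its light halves.
The visited blocks of one size are disjoint subsets of $[\tau,p]$, so their
counts add up to at most $X_B(\tau)$. Summing over the $L$ sizes gives
$\bigO{L^2X_B(\tau)/E'}$.\qed
\end{proof}

\section{Estimating AUC in every window}\label{sec:auc}

It remains to choose the tolerance. The further left a window starts, the more
edges it has, and the larger an error we can afford in $f_B$. Let
$\delta=\epsilon/(16L)$. We allow $f_B(i)$ an error of $E(\phi(i))$, using one
of two rules:
\begin{align}
\phi(i)&=D([i,q]), & E(\theta)&=\delta\sqrt\theta,\label{eq:ruleA}\\
\phi(i)&=X_B(i), & E(\theta)&=\delta\theta/|B|.\label{eq:ruleW}
\end{align}
Eq.~\ref{eq:ruleA} leads to the amortized algorithm, and Eq.~\ref{eq:ruleW} to
the worst-case algorithm. Under both rules, $\phi$ is non-increasing and
$X_B\le\phi\le k^2$.

\subsection{Making a block ready}

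We do not know $\phi$, but in $\bigO{L^3}$ time we can compute an integer
$\tilde\phi(i)$ with
\[
\tilde\phi(i)\le\phi(i)\le2\tilde\phi(i).
\]
Indeed, $B$ and the cover of $[i,p]$ form $\bigO{L}$ blocks. Under either rule,
$\phi(i)$ is a sum of known counts $D(A)$ and of $\bigO{L^2}$ counts between two
of these blocks. To the latter we apply Lemma~\ref{lem:grid} with $\eta=1$.

The procedure \build, given in Algorithm~\ref{alg:build}, cuts the past of $B$
into segments on which $\phi$ is roughly constant, and calls \trace\ for each
segment. Line~\ref{line:search} is a binary search. If $\tilde\phi(i_B)\le2\theta$,
we take $\tau=i_B$. Otherwise we bisect $[i_B,\sigma]$, keeping
$\tilde\phi>2\theta$ at the left end and $\tilde\phi\le2\theta$ at the right
end. This does not require $\tilde\phi$ to be monotone.

\begin{algorithm}[t]
\caption{$\build(B)$, makes the block $B=[p+1,q]$ ready.}
\label{alg:build}
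sort the keys of $B$ and compute $D(B)$\;
$\sigma\gets p$\;
\While{$\sigma\ge i_B$}{
  $\theta\gets\tilde\phi(\sigma)$\;
  find $\tau\in[i_B,\sigma]$ with $\tilde\phi(\tau)\le2\theta$, such that $\tau=i_B$ or $\tilde\phi(\tau-1)>2\theta$\label{line:search}\;
  on $[\tau,\sigma]$, let $f_B$ be $0$ if $\theta=0$, and $\trace(B,\tau,E(\theta))$ otherwise\;
  $\sigma\gets\tau-1$\;
}
\end{algorithm}

Define the \emph{load} of $B$ as $\lambda(B)=\sum X_B(\tau)/E(\theta)$, where the
sum runs over the rounds of $\build(B)$ with $\theta>0$.

\begin{lemma}\label{lem:build}
$\build(B)$ has $\bigO{L}$ rounds. The value of $\theta$ more than doubles from
one round to the next, and $\phi(\tau)\le4\theta$ in each round. The value
$f_B(i)$ estimates $X_B(i)$ within $E(\phi(i))$ for every $i$. The function $f_B$
has $\bigO{L+\lambda(B)}$ steps, and the running time is
$\bigO{|B|L+L^5+L^3\lambda(B)}$.
\end{lemma}

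\begin{proof}
The next value of $\theta$ is $\tilde\phi(\tau-1)>2\theta$. As these values are
integers in $[0,k^2]$, there are $\bigO{L}$ rounds. For $i\in[\tau,\sigma]$ we
have
\[
\theta\le\phi(\sigma)\le\phi(i)\le\phi(\tau)\le2\tilde\phi(\tau)\le4\theta .
\]
If $\theta=0$, then $X_B(i)\le\phi(i)=0$, and $f_B(i)$ is exact. Otherwise the
error is at most $E(\theta)\le E(\phi(i))$. The searches evaluate $\tilde\phi$
at $\bigO{L^2}$ positions in total, which takes $\bigO{L^5}$ time. The remaining
bounds follow by summing Lemma~\ref{lem:trace} over the rounds.\qed
\end{proof}

\subsection{Amortized updates}

Our first algorithm uses Eq.~\ref{eq:ruleA}, and builds each block as soon as it
is complete. The scheduling condition holds trivially.

The load of a single block can be large. A positive point with a low score,
arriving after $k$ negative points, gives its own block a load of order at
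least $\sqrt k$. We will show that this cannot happen often. For an edge
$e=(a,b)$, write $D(e)=D([a,b])$, and note that $D(e)\ge1$. The following lemma
holds for any graph on consecutive integers.

\begin{lemma}\label{lem:nested}
Consider the edges inside an interval of $n$ positions. For every integer
$w\ge1$, at most $6nw$ of them satisfy $D(e)\le w^2$. Consequently,
\[
\sum_{e=(a,b),\ b-a<k}\frac1{\sqrt{D(e)}}\le12nL .
\]
\end{lemma}

\begin{proof}
We may assume that $w<n$, as there are fewer than $n^2$ edges. Number the
positions from $0$ to $n-1$, and divide the edges $e=(a,b)$ with $D(e)\le w^2$
into classes according to $\lfloor(a+b)/w\rfloor$. There are at most
$\lceil2n/w\rceil\le3n/w$ classes.

Let $(a,b)$ be a longest edge of a class, and let $(a',b')$ be any edge of the
same class. Then $|(a'+b')-(a+b)|<w$ and $b'-a'\le b-a$. These inequalities give
\[
a'>a-w/2\qquad\text{and}\qquad b'<b+w/2 .
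\]
At most $D([a,b])\le w^2$ edges of the class lie inside $[a,b]$. Each of the
others has an end in $(a-w/2,a)\cup(b,b+w/2)$. This set has at most $w$
positions, and a position belongs to at most $w$ edges of the class. So a class
has at most $2w^2$ edges, which proves the first claim.

An edge with $b-a<k$ satisfies $4^{h-1}\le D(e)<4^h$ for some $1\le h<L$. For a
given $h$ there are at most $6n2^h$ such edges, and each contributes at most
$2^{1-h}$ to the sum.\qed
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:amortized}
There is a deterministic data structure that estimates $U(I)$ within
$\epsilon\sqrt{U(I)}$ for any window $I$ in $\bigO{\log^2k}$ time. It uses
$\bigO{(\log^6k)/\epsilon}$ amortized time per update and
$\bigO{(k\log^3k)/\epsilon}$ words of memory. The same holds with the number of
inversions in $I$ in place of $U(I)$.
\end{proposition}

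\begin{proof}
Let $I=[i,j]$. A block $B=[p+1,q]$ of the cover has $D([i,q])\le D(I)$, so its
term in Eq.~\ref{eq:cover} is estimated within $\delta\sqrt{D(I)}$. The total
error is at most $4L\delta\sqrt{D(I)}=\frac\epsilon4\sqrt{D(I)}$. This covers
inversions, and Lemma~\ref{lem:edges} gives the guarantee for $U$.

Next we bound the loads. In a round of $\build(B)$ with $\theta>0$, each edge
$e$ counted by $X_B(\tau)$ contributes $1/(\delta\sqrt\theta)$ to $\lambda(B)$.
Such an edge lies inside $[\tau,q]$, so $D(e)\le\phi(\tau)\le4\theta$. Since
$\theta$ more than doubles in each round, the total contribution of $e$ to
$\lambda(B)$ is at most
\[
\frac{2}{\delta\sqrt{D(e)}}\sum_{m\ge0}2^{-m/2}\le\frac{7}{\delta\sqrt{D(e)}} .
\]
An edge $(a,b)$ contributes only if $b-a<k$, and only to the $L$ blocks
containing $b$. By Lemma~\ref{lem:nested}, the blocks completed during the first
$n$ steps satisfy
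\begin{equation}\label{eq:load}
\sum_B\lambda(B)\le\frac{7L}\delta\cdot12nL\in\bigO{nL^3/\epsilon}.
\end{equation}
There are at most $2n$ such blocks, and their total size is at most $nL$.
By Lemma~\ref{lem:build}, the first $n$ steps take $\bigO{nL^6/\epsilon}$ time.

Finally, the stored blocks, and the edges that contribute to their loads, lie
within the last $3k$ positions. Applying the argument of Eq.~\ref{eq:load} to
these positions bounds the memory.\qed
\end{proof}

A good classifier has AUC close to $1$, and then we want the error to shrink
with $1-\auc$. Flipping the labels, as suggested in~\cite{tatti18}, replaces $U$
by $V=Z-U$. Running both versions gives a symmetric guarantee.

\begin{corollary}\label{cor:auc}
Within the bounds of Proposition~\ref{prop:amortized}, we can report the AUC of
any window containing both labels with an absolute error of at most
\[
\epsilon\sqrt{\auc(1-\auc)/Z}.
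\]
\end{corollary}

\begin{proof}
Compute estimates $\tilde U$ and $\tilde V$ with parameter $\epsilon/4$. Return
$\tilde U/Z$ if $\tilde U\le\tilde V$, and $1-\tilde V/Z$ otherwise. By
symmetry, consider the first case. Either $U=0$ or $U\ge1/2$, so
$U-\tilde U\le\frac14\sqrt U\le U/2$. Hence $U\le2\tilde U\le2\tilde V\le2V$,
that is, $1-\auc\ge1/3$. The error is at most $\frac\epsilon4\sqrt{\auc/Z}$,
and the claim follows.\qed
\end{proof}

For a window with $m/2$ points of each label, this error is at most
$\epsilon/m$. In comparison, changing a single score can move the AUC of such a
window by as much as $2/m$.

\subsection{Monitoring all window lengths at once}

A monitor cannot afford to make $k$ queries after each update. This is not
necessary, since the estimates for all windows ending at the present change by
only a few range additions per update, on average.

\begin{proposition}\label{prop:alarm}
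Fix a level $0<\rho<1$ and a length $m_0\le k$. Consider the windows that end at
the current position, have at least $m_0$ points, and contain both labels. In
$\bigO{(\log^6k)/\epsilon}$ amortized time per update, we can either report such
a window with $\auc<\rho+\epsilon/\sqrt Z$, or certify that every such window
has $\auc\ge\rho-\epsilon/\sqrt Z$.
\end{proposition}

\begin{proof}
For a block $B=[p+1,q]$, let $F_B(i)$ be $D(B)+f_B(i)$ for $i_B\le i\le p$, let
it be $D([i,q])$ for $i\in B$, and let it be $0$ elsewhere. The values inside $B$
are found in $\bigO{|B|L}$ time by scanning $B$ backwards with a search tree.
At time $t$ the maximal complete blocks partition $[1,t]$, and at most $L$ of
them meet a window $[i,t]$. As in Proposition~\ref{prop:amortized}, the sum of
$F_B(i)$ over the maximal complete blocks estimates $D([i,t])$ within
$\frac\epsilon4\sqrt{D([i,t])}$.

By Lemma~\ref{lem:edges}, fixed linear combinations of eight such sums give
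estimates $\tilde U(i)$ and $\tilde V(i)$ for $[i,t]$, each within
$\epsilon\sqrt Z$. Therefore $Y(i)=(1-\rho)\tilde U(i)-\rho\tilde V(i)$ differs
from $U-\rho Z$ by at most $\epsilon\sqrt Z$. In particular, $Y(i)=0$ if $Z=0$.
We find the minimum of $Y(i)$ over $i\le t-m_0+1$. If it is negative, we report
its window. Otherwise we issue the certificate.

We keep $Y$ for the last $k$ positions in a balanced tree supporting range
addition and range minimum in $\bigO{L}$ time. We add the steps of $F_B$, with the
appropriate coefficient, when $B$ becomes maximal, and subtract them when it
stops being maximal. Each happens at most once, and $F_B$ has
$\bigO{|B|+L+\lambda(B)}$ steps. By Eq.~\ref{eq:load}, the additional amortized
cost is $\bigO{L^4/\epsilon}$.\qed
\end{proof}

\subsection{Worst-case updates}

Under Eq.~\ref{eq:ruleW}, the function $f_B$ has relative error $\delta/|B|$. It
is thus a compressed list along the time axis, whose resolution grows with the
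size of the block. Its cost can be bounded in advance, which lets us spread the
work evenly.

\begin{proposition}\label{prop:worst}
There is a deterministic data structure that estimates $U(I)$ within
$\epsilon\Delta(I)$ for any window $I$ in $\bigO{\log^2k}$ time. It uses
$\bigO{(\log^6k)/\epsilon}$ time for every update and
$\bigO{(k\log^3k)/\epsilon}$ words of memory.
\end{proposition}

\begin{proof}
Use Eq.~\ref{eq:ruleW}. In each round $X_B(\tau)\le4\theta$, so the round adds at
most $4|B|/\delta$ to the load. Hence $\lambda(B)\in\bigO{|B|L^2/\epsilon}$,
which gives the memory bound, and $\build(B)$ takes $\bigO{|B|L^5/\epsilon}$
time.

For $B=[p+1,q]$, perform $\bigO{L^5/\epsilon}$ operations of $\build(B)$ during
each of the steps $q,\ldots,q+|B|-1$, and declare $B$ ready at the last of
these steps. The scheduling condition holds. The job reads only blocks that end
after $q-k$, and none of them is discarded before the job is over. At most one
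job of each size is active during a step, so an update takes
$\bigO{L^6/\epsilon}$ time.

If $B$ is in the cover of $I=[i,j]$, then $X_B(i)\le|B|\deg(I)$. So the term of
$B$ in Eq.~\ref{eq:cover} is estimated within $\delta\deg(I)$, and the total error
is at most $\frac\epsilon4\deg(I)$. Lemma~\ref{lem:edges} completes the
proof.\qed
\end{proof}

\section{Lower bounds}\label{sec:lower}

In the OMv problem we are given an $N\times N$ Boolean matrix, followed by $N$
Boolean vectors. We must output the Boolean product of the matrix with each
vector before seeing the next one. The \emph{OMv conjecture}
\cite[Conjecture~1.1]{hkns15} states that for no constant $\gamma>0$ can this be
done in $\bigO{N^{3-\gamma}}$ total time with error probability at most $1/3$.

We encode a matrix $M\in\{0,1\}^{G\times d}$ as a stream, using two
multiplicities $r$ and $r'$. The rows $g=1,\ldots,G$ become consecutive runs
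$S_1,\ldots,S_G$. For each column $j$, the run $S_g$ has $r$ positive points,
with score $3j-1$ if $M_{gj}=1$ and with score $3j+1$ otherwise. To \emph{feed}
a vector $v\in\{0,1\}^d$, we append $r'$ negative points with score $3j$ for each
$j$ with $v_j=1$. Let $U_g$ be the count $U$ of the window from the start of
$S_g$ to the current position, and let $U_{G+1}=0$.

\begin{lemma}\label{lem:gadget}
Feeding $v$ increases $U_g-U_{g+1}$ by
\[
rr'\Big(\sum_j(j-1)v_j+\sum_jM_{gj}v_j\Big).
\]
\end{lemma}

\begin{proof}
All negative points follow $S_G$, so $U_g-U_{g+1}$ counts the pairs whose
positive point is in $S_g$. The score $3j$ exceeds exactly $r(j-1+M_{gj})$
scores in $S_g$, and equals none.\qed
\end{proof}

The first sum depends only on $v$. Hence knowing the increase up to an error
smaller than $rr'/2$ reveals the $g$th entry of $Mv$. Against an amortized
algorithm we must pay for loading the matrix, and we take $r'=r$. Against a
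worst-case algorithm we can feed a vector and then undo it. This allows
$r'=1$, which keeps $U$ small.

\begin{proposition}\label{prop:lower}
Assume the OMv conjecture, and let $0\le\beta\le1$ and $\mu,\nu\ge0$ be
constants. Consider a data structure with update time $\bigO{k^\mu}$ and query
time $\bigO{k^\nu}$. Suppose that for any window ending at the current position,
it returns $U$ up to an absolute error of $U^\beta$ with probability at least
$2/3$.
\begin{enumerate}
\item If the time bounds are amortized, then $\mu+\nu\ge1-2\beta$.
\item If they hold for every operation, then $\mu+(1+\beta)\nu\ge1-\beta$.
\end{enumerate}
This holds even if initialization takes $\bigO{k^{1+\mu}}$ time.
\end{proposition}

\begin{proof}
Assume that the claimed inequality fails. We solve OMv using horizon $k=N$.
With a constant $\gamma>0$ and a multiplicity $r$ chosen below, let
\[
d=\lceil k^{\nu+\gamma}\rceil\qquad\text{and}\qquad G=\lfloor k/(2dr)\rfloor .
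\]
In both cases we will have $G\in\Omega(k^\gamma)$. Cut the matrix into
$\bigO{N^2/(Gd)}$ tiles of size $G\times d$, padding with zeros. It suffices to
multiply a tile with the matching parts of the $N$ vectors, online, in
\begin{equation}\label{eq:target}
\bigO{Gdk^{-\gamma}}
\end{equation}
time per vector on average. Combining the results takes $\bigO{G+d}$ time per
tile and vector, which is within the same bound.

The operations below do not depend on the answers of the data structure, and
there are polynomially many of them. By taking medians over $\bigO{\log N}$
independent copies, all answers are within $U^\beta$ with probability at least
$2/3$. The total time is then $\bigO{N^{3-\gamma}\log N}$, which contradicts the
conjecture.

\emph{Amortized bounds.} Define $\gamma$ by $\mu+\nu+2\beta+2\gamma=1$, and let
$r=r'=\lceil3k^\beta\rceil$. Then $G\in\Theta(k^{\mu+\beta+\gamma})$. Load the
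tile into a new structure and feed the next $G$ vectors as they arrive,
querying $U_1,\ldots,U_G$ before and after each vector. Then start again with a
new structure.

A structure receives at most $2Gdr\le k$ points, so all queried windows are
within the horizon. Each answer is off by at most $k^{2\beta}\le r^2/9$. The
increase in Lemma~\ref{lem:gadget} is computed from at most four answers, so it
is off by at most $4r^2/9<rr'/2$. Since $k\in\bigO{Gdr}$, a structure uses
\[
\bigO{k^{1+\mu}+G^2k^\nu}\subseteq\bigO{Gd\cdot rk^\mu+G^2k^\nu}
\subseteq\bigO{G^2dk^{-\gamma}}
\]
time. Each tile needs $\lceil N/G\rceil$ structures, and $G\le N$. This meets
Eq.~\ref{eq:target}.

\emph{Worst-case bounds.} Choose $\gamma$ so that
$\mu+\gamma+(1+\beta)(\nu+\gamma)\le1-\beta$. Let $r'=1$ and
$r=\lceil5(kd)^\beta\rceil$. Then
\[
G\in\Theta\big(k^{1-\beta-(1+\beta)(\nu+\gamma)}\big)\subseteq\Omega(k^{\mu+\gamma}).
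\]
Load the tile once. At this point every $U_g$ is $0$. For each vector, feed it,
query $U_1,\ldots,U_G$, and restore the earlier state by undoing the writes to
memory.

The stream has at most $Gdr+d\le k$ points, of which at most $d$ are negative.
So $U_g\le kd$, and each answer is off by at most $r/5$. The increase is now
computed from at most two answers, and is off by at most $2r/5<rr'/2$. A vector
takes $\bigO{dk^\mu+Gk^\nu}$ time, and loading adds $\bigO{k^\mu}$ per vector on
average. This again meets Eq.~\ref{eq:target}.\qed
\end{proof}

For fast queries, the two algorithms match these bounds.

\begin{corollary}\label{cor:tight}
Let $0\le\beta\le1$. Error $U^\beta$ and query time $\bigO{\log^2k}$ can be
achieved with update time
\[
\softO{k^{\max(0,\,1-2\beta)}}\ \text{ amortized},\qquad\text{or}\qquad
\softO{k^{1-\beta}}\ \text{ in the worst case}.
\]
Under the OMv conjecture, neither exponent can be lowered, even with
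randomization and query time $k^{o(1)}$.
\end{corollary}

\begin{proof}
For $\beta\le1/2$, use Proposition~\ref{prop:amortized} with
$\epsilon=k^{2\beta-1}$. Then
$\epsilon\sqrt U=U^\beta(\sqrt U/k)^{1-2\beta}\le U^\beta$. For $\beta>1/2$, use
$\epsilon=1/2$, and recall that a non-zero $U$ is at least $1/2$. For the worst
case, use Proposition~\ref{prop:worst} with $\epsilon=k^{\beta-1}$, and note that
$\Delta\le\min(k,U)\le k^{1-\beta}U^\beta$. The lower bounds follow from
Proposition~\ref{prop:lower} by letting $\nu$ tend to $0$.\qed
\end{proof}

\section{Related work}\label{sec:related}

Our starting point is the estimator of Tatti~\cite{tatti18}, which sped up the
sliding-window AUC of Brzezinski and Stefanowski~\cite{bs17}, and was followed by
the exact algorithm of~\cite{tatti22}. All three maintain the AUC of one set of
points. Using a copy for each window length costs $\Omega(k)$ per update.
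Lemma~\ref{lem:grid} is a variant of the grouping in~\cite{tatti18}, and we do
not claim it as new. Geometrically spaced ranks were used earlier by Gupta and
Zane~\cite{gz03} for counting inversions.

Standard tools give three ways to handle arbitrary windows. The first is to
group at query time, either by applying Lemma~\ref{lem:grid} to all pairs of
blocks in a cover or, for an additive error in AUC, by using the quantile
summaries of Arasu and Manku~\cite{am04}. Reaching error $\sqrt U$ in this way
takes query time about $k$. The second is to keep exact counts for the windows
whose ends are multiples of $\sqrt k$, and to correct them with $\bigO{\sqrt k}$
range counting queries. This gives the checkpoint row of
Table~\ref{tab:results}. The third is to sample pairs, as in incomplete
$U$-statistics~\cite{blom76}. With $\softO{1}$ independent pairs per update, the
error for a balanced window of length $k$, with AUC bounded away from $0$ and
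$1$, is about $k^{3/2}$. Ours is at most $\epsilon k$.

Exact range inversion counting was studied by Duraj, Kleiner, Polak and
Vassilevska Williams~\cite{dkpv20}. For a static array of length $n$, they answer
$n$ queries in $\softO{n^{2\omega/(\omega+1)}}$ time, where $\omega$ is the matrix
multiplication exponent. This exponent is at least $4/3$.
Proposition~\ref{prop:amortized} takes $\softO{n}$ time for the same task, at the
price of a square-root error in each answer. They also observe that range pair
counts encode matrix products. Lemma~\ref{lem:gadget} is an encoding of this kind,
with multiplicities added to withstand errors. Undoing updates is a standard way
of proving worst-case lower bounds~\cite{avw14,hkns15}. The recent algorithms of
Alman and Vassilevska Williams~\cite{avw26} refute the 3SUM and APSP hypotheses
and some hinted variants of OMv. We use only the original OMv conjecture, which
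to our knowledge remains open.

Several other ingredients have well-known precedents. Storing a stream in
static blocks of doubling sizes is due to Bentley and Saxe~\cite{bs80}, and
building them in the background to Overmars and van Leeuwen~\cite{ovl81}.
Estimating large block pairs with high relative accuracy, and small ones with
low relative accuracy, is in the spirit of sparse grids~\cite{smolyak63}. The
first claim of Lemma~\ref{lem:nested} is the counterpart, for nested edges, of the
$\bigO{n\sqrt u}$ bound of Pach and T\'oth~\cite{pt97} for graphs drawn with at most
$u$ crossings per edge. We are not aware of an earlier data structure with
square-root error and polylogarithmic time, for either AUC or inversions.

\section{Concluding remarks}\label{sec:concl}

We asked how accurately AUC can be reported when the window is not fixed in
advance. With polylogarithmic amortized time, the error in the Mann--Whitney
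count can be brought down to $\sqrt U$, and under the OMv conjecture no smaller
power of $U$ is possible. With polylogarithmic worst-case time, the error can be
brought below the influence of one data point. Measured as a power of $U$,
however, the linear guarantee of~\cite{tatti18} is then already the best
possible under the same conjecture.

Our results are asymptotic, and we have not implemented the algorithms. The
factor $\log^6k$ in our analysis exceeds $\sqrt k$ for realistic horizons, so
reducing it is the main step towards practical use. We also do not know the
optimal trade-off when queries may take polynomial time. The bound
$\mu+\nu\ge1-2\beta$ is attained, up to logarithms, at $\nu=0$ for every
$\beta\le1/2$, and at $\mu=\nu=1/2$ for $\beta=0$. Whether it can be attained with
$\mu=\nu$ for $0<\beta<1/2$ is open.

\end{document}
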